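# SumShield: Multi-Obstacle Shields from Sums of Single-Obstacle Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield for many obstacles is usually built by intersecting the safe-control sets of single-obstacle Control Barrier Functions (CBFs). We show, for discrete-time systems with input constraints, that adding single-obstacle certificates succeeds where intersecting them must fail. If every trajectory can be blocked, no intersection of compact steering intervals handles all placements of even two obstacles. By contrast, suppose some obstacle-blind random policy has, from every state, at most $1/4$ expected collisions between $H$ and $2H$ steps ahead. Then sums of its single-obstacle scores form a CBF for any number of obstacles. This construction is universal for deterministic systems with at most $m$ inputs per state and finitely many types of time-stamped obstacles. If *any* controller with preview $H$ survives all placements of $k$ obstacles per $H$ steps, then a shield with one sum per input, history-dependent weights and preview $4H$ survives $\lfloor k/(84H\ln m)\rfloor$. Already for $H=2$, this loss is necessary up to a factor $O(\ln\ln m)$. Finally, consider a kinematic bicycle on a straight road that is much wider than the obstacles and at most half as wide as the turning radius. A memoryless filter comparing two sums of ReLU scores avoids both curbs and obstacles, at a density within a logarithmic factor of the best possible.

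## I. Introduction

CBFs make it possible to wrap an untrusted controller, such as a Neural Network (NN), in a shield that overrides its unsafe actions. Ferlez, Elnaggar, Shoukry and Fleming [1] gave a closed-form shield, ShieldNN, for a Kinematic Bicycle Model (KBM) with bounded steering and one obstacle. For several obstacles, they intersect the single-obstacle steering intervals and raise a flag when the intersection is empty. They leave open a composition with a safety guarantee, the treatment of curbs, and richer vehicle dynamics.

In this paper, we ask how much is lost by designing a shield one obstacle at a time. The answer depends on how the pieces are combined. Intersections of convex control sets fail at a number of obstacles fixed by the input dimension, whenever every trajectory can be blocked (Proposition 1). Sums have no such limit.

The main contribution is a general theory of the resulting shield, which we call SumShield. It rests on a class of additive barrier functions (Section IV). These turn a random policy that collides *rarely* into a deterministic shield that *never* collides. Two results supply that policy.

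> **SumShield Verifier** (Section V). Suppose a vehicle's lateral position responds monotonically, and strongly enough, to a left/right command. Then random switching is a suitable policy, and the shield needs only two sums.

> **SumShield Synthesizer** (Section VI). For finitely many inputs and time-stamped obstacle types, a suitable policy can be extracted from any safe controller. The cost is a fourfold preview and a loss in obstacle density of order $H\ln m$, the logarithm of the number of plans within the preview.

Section VII applies the theory to the KBM on a straight road with curbs.

**Related Work.** Barrier functions have been composed by minima [2] and by log-sum-exp [3], but the resulting candidate must still be checked for the obstacles at hand. Feasibility under input constraints is known when the barrier boundaries are disjoint [4] or do not interfere [5]. Otherwise, [5] adds constraints for the given collection. Recent work treats infinitely many constraints, assuming a common feasible input [6], and aggregates backup safe sets [7]. Karaman and Frazzoli [8] study random obstacle fields, whereas ours are worst-case. We know of no earlier theorem comparing a compositional shield with all controllers for general dynamics.

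Several tools are borrowed. The proof of Theorem 1 is an Erdős–Selfridge potential argument [9] for a one-dimensional Lovász local lemma [10], and is closest to Miller's [11]. Minimizing over modes appears in [12], and increasing stage weights appear in [13]. Proposition 2 adapts Shearer's example [14]. Unpredictable motion is the subject of evasion games with a lag [15] and of [16]. Lemma 1 combines random playout [17] with the Occam bound [18], and is a dynamic analogue of the set-cover bound [19].

## II. Preliminaries

### A. Notation

A control system is a recursion
$$x_{t+1}=f(x_t,u_t),\qquad u_t\in U(x_t),$$
on a set $\mathcal X$. The nonempty sets $U(x)$ encode input limits and fixed constraints such as curbs. Time may be part of the state. No regularity of $f$ is assumed.

We use two classical theorems. By *Helly's theorem*, a family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ of them do. By *Kakutani's theorem*, a set-valued self-map of a simplex with closed graph and nonempty convex values has a fixed point.

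### B. Control Barrier Functions

For $h:\mathcal X\to[-\infty,\infty)$, let
$$\mathcal C_h=\{x:h(x)>0\},\qquad R_h(x)=\{u\in U(x):f(x,u)\in\mathcal C_h\}.$$
We call $h$ a CBF with rate $\gamma\in(0,1)$ if each $x\in\mathcal C_h$ has an input with $h(f(x,u))\ge\gamma h(x)$. Then $R_h(x)$ is nonempty on $\mathcal C_h$. A filter that replaces any input outside $R_h(x)$ by one inside it keeps $\mathcal C_h$ invariant for every nominal controller.

## III. Problem Formulation

**Problem 1.** Given countably many obstacles $O_p\subseteq\mathcal X$, design a certificate for each one separately. Combine the certificates into a CBF $h$ such that $\mathcal C_h$ misses every $O_p$.

To compare architectures, fix an initial state $x_0$, an integer $H\ge1$, and a family $\mathcal O$ of subsets of $\mathcal X$, called *types*. A *stamped obstacle* is a pair $(t,o)$ with $t>H$ and $o\in\mathcal O$. It is hit if $x_t\in o$. On a road, $t$ can measure progress, so static obstacles have this form.

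A *course* is a list of stamped obstacles, with repeats allowed. It is *$k$-sparse* if any $H$ consecutive stamps carry at most $k$ obstacles. A controller or shield has *preview* $H'$ if its decision at time $t$ depends on the course only through stamps at most $t+H'$.

**Definition 1.** Let $\mathbf u=(u_0,\dots,u_{t-1})$ be the input history.

- An *intersection shield* assigns a set $I(\mathbf u,p)\subseteq U(x_t)$ to each stamped obstacle $p$. It allows the inputs in $\bigcap_p I(\mathbf u,p)$.
- A *sum shield* assigns nonnegative numbers $W_0(\mathbf u,u)$ and $W(\mathbf u,u,p)$. It allows $u\in U(x_t)$ when $W_0(\mathbf u,u)+\sum_pW(\mathbf u,u,p)<1$.

The assignments are fixed in advance, and the intersection and sum run over the course. A shield *handles* a course if every run of allowed inputs is collision-free and always has an allowed next input.

A sum shield is thus one layer of linear threshold units acting on obstacle counts.

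**Problem 2.** Find the largest $k$ for which each architecture handles all $k$-sparse courses, and compare it with the best controller.

For intersections, the answer is short.

**Proposition 1.** *Suppose every infinite admissible run from $x_0$ hits some stamped obstacle. Then an intersection shield whose sets are compact and convex in $\mathbb R^d$ fails on some course of at most $d+1$ obstacles, whatever its preview. If always $|U(x)|\le m$, then any intersection shield fails on a course of at most $m$ obstacles.*

*Proof.* Suppose the shield handles all such courses. Call a history *universal* if each of its inputs is allowed by every stamped obstacle. The empty history is universal.

A universal history $\mathbf u$ is an allowed run on every course. Hence any $d+1$ of the sets $I(\mathbf u,p)$ meet, and by Helly's theorem all of them meet. The same conclusion holds in the finite case, since otherwise $m$ obstacles would exclude every input. So $\mathbf u$ has a universal extension.

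This gives an infinite universal run. It hits some $p$, yet it is allowed on the course $\{p\}$, a contradiction. ∎

With $d=1$, this covers the sampled interval architecture of [1] for a vehicle that must advance along a road, whichever single-obstacle barrier is used.

## IV. Additive Barrier Functions: the Basis of SumShield

**Definition 2.** A *blind driver* specifies, for each state $x$:

- a finite nonempty set $Z(x)$ of modes;
- an input $a(x,z)\in U(x)$ for each $z\in Z(x)$;
- for each $z\in Z(x)$, a distribution of the next mode in $Z(f(x,a(x,z)))$.

It does not observe the obstacles.

A driver defines a Markov chain $s_t=(x_t,z_t)$, and we write $P^jg(s)=\mathbb E[g(s_j)\mid s_0=s]$. For each obstacle, choose a *hazard* $c_p:\mathcal X\to[0,\infty)$ with $c_p\ge1$ on $O_p$, for example its indicator. The *load* at horizon $H$ is
$$\varepsilon=\sup_s\ \sum_p\sum_{j=H}^{2H-1}P^jc_p(s).$$
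A state $x$ is *clear* if it has a mode $z$ with $P^jc_p(x,z)=0$ for all $p$ and all $0\le j<H$.

Put $\gamma=2^{-1/H}$ and $w_j=\min\{\gamma^{-j},\,4\gamma-\gamma^{-j}\}$. The candidate barrier function is given by
$$\varphi_p=\sum_{j=0}^{2H-1}w_jP^jc_p,\qquad \Phi=\sum_p\varphi_p,\qquad h(x)=1-\min_{z\in Z(x)}\Phi(x,z).\tag{1}$$
The *score* $\varphi_p$ involves only obstacle $p$. SumShield passes the nominal input if it lies in $R_h(x)$. Otherwise it applies $a(x,z^*)$, where $z^*$ minimizes $\Phi(x,\cdot)$. Randomness enters only in the definition of the scores.

**Theorem 1.** *If $\varepsilon\le1/4$, then:*

1. *$h$ is a CBF with rate $\gamma$, witnessed by $a(x,z^*)$, and $\mathcal C_h$ misses every obstacle. Thus SumShield is safe forever from $\mathcal C_h$, for every nominal controller.*
2. *$\mathcal C_h$ contains every clear state.*
3. *From any start, the driver's state at any time $t\ge H$ lies in $\mathcal C_h$ with probability at least $1-4\varepsilon$.*

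*Proof.* We have $w_j=\gamma^{-j}$ for $j\le H-1$ and $w_j=4\gamma-\gamma^{-j}$ for $j\ge H-1$. Hence $w_0=1$, $w_{2H-1}=0$, and all weights in (1) lie in $[0,2]$. Moreover,
$$w_{j-1}-\gamma w_j=\begin{cases}0,&1\le j<H,\\4\gamma(1-\gamma),&H\le j<2H.\end{cases}$$
Therefore
$$P\varphi_p+\gamma c_p=\gamma\varphi_p+4\gamma(1-\gamma)\sum_{j=H}^{2H-1}P^jc_p.\tag{2}$$
Sum over $p$, and let $x'=f(x,a(x,z))$. A minimum is at most an average, so
$$\min_{z'}\Phi(x',z')\le P\Phi(x,z)\le\gamma\,\Phi(x,z)+4\varepsilon(1-\gamma).\tag{3}$$
For $z=z^*$, this gives $h(x')\ge\gamma h(x)+(1-\gamma)(1-4\varepsilon)\ge\gamma h(x)$. On $O_p$, every mode has $\Phi\ge c_p\ge1$. This proves 1.

A clear state has a mode with $\Phi\le2\varepsilon<1$, which proves 2.

For 3, apply the load bound at $s_{t-H}$ and at $s_t$. The expected total hazard over times $t,\dots,t+2H-1$ is then at most $2\varepsilon$. So $\mathbb E\Phi(s_t)\le4\varepsilon$, and Markov's inequality applies. ∎

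**Remark 1.** Over the first $H$ steps, later collisions carry *more* weight than earlier ones. An obstacle's expected score therefore shrinks as it approaches, which makes room for obstacles coming into view.

The scores may be approximated, for instance by NNs.

**Corollary 1.** *Let $\varepsilon\le1/8$, $\eta=1/(8H)$ and $|\hat\Phi-\Phi|\le\eta$. The set $\{x:\min_z\hat\Phi(x,z)<1-\eta\}$ misses all obstacles, contains all clear states, and is invariant under the input of a mode minimizing $\hat\Phi$.*

*Proof.* If $\hat\Phi(x,z)<1-\eta$, then $\Phi(x,z)<1$, so $x$ lies in no obstacle. Since $1-\gamma\ge1/(2H)$, inequality (3) gives a next mode with $\Phi<1-2\eta$, and hence $\hat\Phi<1-\eta$. A clear state has a mode with $\hat\Phi\le1/4+\eta<1-\eta$. ∎

The constant in Theorem 1 is close to the best possible.

**Proposition 2.** *For every $\varepsilon>1/e$, there are a system, obstacles, a horizon and a blind driver of load at most $\varepsilon$ such that every run from some clear state collides.*

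*Proof.* See Appendix B. ∎

## V. SumShield Verifier

The load ignores the first $H$ steps. A driver can use those steps to spread out its position, so that no single obstacle is likely to be hit afterward. The next condition verifies this for all obstacle placements at once.

**Definition 3.** Consider two admissible feedback laws $a(\cdot,+)$ and $a(\cdot,-)$, and a real output $y$. Drive the system by $u_i=a(x_i,z_i)$. It has *authority* $\delta>0$ if, for every initial state and sign sequence, changing one $z_i$ from $-$ to $+$ raises $y(x_j)$ by at least $\delta$ whenever $H/2\le j-i<2H$.

**Theorem 2.** *Let $H$ be a multiple of $12$, and let the system have authority $\delta$. Suppose each hazard is at most $1$, and vanishes unless the time is $t_p$ and $|y-y_p|\le\lambda$. Suppose any $H$ consecutive times carry at most $k\ge1$ obstacles. Put $b=1+2\lambda/\delta$. Then a blind driver, independent of the $t_p$ and $y_p$, achieves load at most $1/8$:*

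1. *with two modes, if $H\ge64kb\ln(32k)$;*
2. *with $H/3$ modes, if $H\ge96kb$.*

*Proof.* At most $k$ obstacles contribute to the load from any starting pair, each with one term. It therefore suffices to show that
$$\Pr\big(|y(x_j)-y_p|\le\lambda\big)\le\frac1{8k}\qquad(H\le j<2H).$$
Call this event a hit, and call $i$ a switch if $z_i\ne z_{i-1}$.

Let $T_1<T_2\le H/2$ be consecutive switches, and fix all switches except $T_1$. Each unit increase of $T_1$ flips one sign, always in the same direction. So $y(x_j)$ moves monotonically in steps of at least $\delta$, and at most $b$ values of $T_1$ give a hit.

For 1, let the mode be the sign, and switch independently at each step with probability $q=1/(16kb)$. Let $T_1,T_2$ be the first two switches. Each possible pair with $T_2=n$ has probability $q^2(1-q)^{n-2}$. Given $T_2$, the later switches are independent of $T_1$. Also, $T_2>H/2$ requires one half of $\{1,\dots,H/2\}$ to contain no switch. Thus
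$$\Pr(\text{hit})\le b\sum_{n\ge2}q^2(1-q)^{n-2}+2e^{-qH/4}\le\frac1{16k}+\frac1{16k}.$$

For 2, take independent holding times uniform on $\{1,\dots,n\}$, where $n=H/6$. The mode records the sign and the time left until the next switch. Let $T_1,T_2$ be the two switches after that one, so $T_2\le3n=H/2$. Each possible pair has probability $n^{-2}$, and $T_2$ takes $2n-1$ values. Later switches are again independent of $T_1$ given $T_2$. Hence
$$\Pr(\text{hit})\le\frac{2b}n=\frac{12b}H\le\frac1{8k}.\qquad∎$$

## VI. SumShield Synthesizer

We now answer Problem 2 for sums, with no structural assumption on the dynamics.

**Theorem 3.** *Suppose $\mathcal O$ is finite and $|U(x)|\le m$ for all $x$, where $m\ge2$. Let $k\ge2$. Suppose some deterministic controller with preview $H$ avoids collision on every $k$-sparse course. Then a sum shield with preview $4H$ handles every $k'$-sparse course, where*
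$$k'=\left\lfloor\frac{k}{84\,H\ln m}\right\rfloor .$$

The given controller may use unlimited memory and computation. We turn it into a blind driver by running it on random *phantom* obstacles, placed where it is most likely to go.

**Lemma 1.** *Under the hypotheses of Theorem 3, let $n=\lfloor k/2\rfloor$ and $v=(2H\ln m+1)/n$. There is a probability law $\mu$ on admissible input sequences from $x_0$ such that*
$$\mu(x_t\in o\mid u_0,\dots,u_s)\le v\tag{4}$$
*for all $t>H$, $o\in\mathcal O$, $0\le s\le\max\{0,t-2H\}$, and all histories of positive probability.*

*Proof.* For $i\ge1$, let $B_i=\{iH+1,\dots,(i+1)H\}\times\mathcal O$. Fix $N$. We draw $n$ phantoms from each of $B_1,\dots,B_N$ and run the controller on them. Any $H$ consecutive stamps meet at most two blocks. So the course is $k$-sparse, and no phantom is hit.

The phantoms of block $i$ will be independent samples from a distribution that depends on the earlier phantoms. We define these sampling rules in the order $i=N,\dots,1$, for every possible value of the earlier phantoms.

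Suppose the rules after block $i$ are defined, and fix the phantoms before block $i$. By the preview restriction, these determine $u_0,\dots,u_{(i-1)H}$. Let $S$ be the set of all elements of $B_i$ that the run hits. It is determined by the next $2H-1$ inputs, so it belongs to a fixed family of at most $M=m^{2H}$ sets.

Sample block $i$ from a distribution $\pi$ on $B_i$, and the later blocks by their rules. A fixed set of $\pi$-mass greater than $\theta$ misses all $n$ samples with probability at most $e^{-n\theta}$. Since $S$ always misses them, a union bound gives
$$\mathbb E\,\pi(S)\le\int_0^\infty\min\{1,Me^{-n\theta}\}\,d\theta=\frac{\ln M+1}n=v.$$

The function $g(\pi,p)=\Pr(p\in S)$ is a polynomial in $\pi$. Map $\pi$ to the set of distributions supported on the maximizers of $g(\pi,\cdot)$. This map has closed graph and nonempty convex values, so it has a fixed point $\pi$. For this $\pi$,
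$$\max_{p\in B_i}g(\pi,p)=\sum_p\pi(p)\,g(\pi,p)=\mathbb E\,\pi(S)\le v.$$
We take it as the rule for block $i$.

Now let $(t,o)\in B_i$ and $s\le\max\{0,t-2H\}$. Then $s\le(i-1)H$, so the earlier phantoms determine $u_0,\dots,u_s$. Averaging over them proves (4) for all $t\le(N+1)H$.

Finally, let $N\to\infty$. There are finitely many histories of each length, so along a subsequence all their probabilities converge. The limits define a law $\mu$. After multiplying by the probability of the history, each instance of (4) is a closed linear inequality. It therefore holds in the limit. ∎

*Proof of Theorem 3.* Take as states the input histories of positive $\mu$-probability. The modes at $\mathbf u$ are the next inputs of positive conditional probability, and they are drawn according to $\mu$. This is a blind driver. Form $\Phi$ by (1), with indicator hazards and with horizon $2H$ in place of $H$.

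Since $n\ge k/3$ and $16H\ln m+8\le28H\ln m$, we have $k'v\le1/8$. Any $2H$ consecutive stamps carry at most $2k'$ obstacles. By (4), the load is therefore at most $2k'v\le1/4$.

Allow $u$ at $\mathbf u$ exactly when it is a mode and $\Phi(\mathbf u,u)<1$. This is a sum shield with preview $4H$, in which $W_0$ excludes the inputs that are not modes.

At time $0$, only stamps in $(H,4H]$ contribute, and they carry at most $3k'$ obstacles. By (4) with $s=0$, every initial mode has $\Phi\le2\cdot3k'v<1$. By (3), each allowed input is followed by another. Since $\Phi<1$ rules out a collision at the current state, the shield handles the course. ∎

The dependence on $m$ cannot be removed.

**Proposition 3.** *Let $k\ge2$ and $d=\lceil2\log_2k\rceil$. There is a system satisfying the hypotheses of Theorem 3, with $H=2$ and $\ln m=O(k)$, for which no sum shield of any preview handles all courses of at most $2d+2$ obstacles. Thus a loss of order $\ln m/\ln\ln m$ can occur.*

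*Proof.* See Appendix B. ∎

## VII. Extending SumShield to the KBM with Curbs

Let $(X,Y)$ be the rear axle of a KBM and $\psi$ its heading. As in [1], the control is the slip angle $|\beta|\le\beta_{\max}<\pi/2$, and $\ell_r$ is the distance from the rear axle to the center of mass. The rear axle's path has curvature $\tan\beta/\ell_r$ at any forward speed. Its turning radius is $\rho=\ell_r/\tan\beta_{\max}$.

The rear axle must stay on the road $|Y|\le A$ and avoid closed discs of radius $r$, where $r\le A\le\rho/4$. The discs may overlap. To protect the center of mass instead, add $\ell_r$ to $r$ and subtract it from $A$. Define
$$L=2\sqrt{\rho A},\qquad Q=Y+L\tan\psi,\qquad \mathcal K=\{|Y|\le A,\ |Q|\le A,\ |\psi|<\pi/2\}.$$
A field of discs has *density $k$*, for an integer $k\ge1$, if every half-open interval of length $L$ contains the abscissas of at most $k$ centers.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following properties.*

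1. *If $k\ln(2k)\le c_0A/r$, then one memoryless, steering-only filter avoids the curbs and all discs in every field of density $k$. This holds for every nominal controller and forward speed profile, from every state in $\mathcal K$ with no disc center within $L$ along the road. The filter senses $2L$ ahead and uses two sums. Each summand is a ReLU network with one hidden layer of $O((A/r)^3)$ neurons.*
2. *If $k\le c_0A/r$, the same holds with $O(A/r)$ sums.*
3. *A field of density $\lceil A/r\rceil$ can make indefinite travel impossible from every state in $\mathcal K$ before it. So can a field whose abscissas are evenly spaced at any distance $D<Lr/(4A)$.*

*Proof.* Part 3 is proved in Appendix B. We prove 1 and 2 with $c_0=1/5000$.

**The sampled system.** Let $H=12\lceil A/r\rceil$, and take one step per distance $\Delta=L/H$ in $X$, starting at $X=0$. Let $U(x)$ consist of the steering profiles over one step that keep the state in $\mathcal K$. The nominal controller proposes a profile, such as a held steering angle. Write primes for $d/dX$. In $\mathcal K$, we have $|Y'|\le2A/L\le1/2$.

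**Two feedback laws.** For $z=\pm1$, steer so that
$$L^2Y''+2LY'+Y=zA.$$
Equivalently, $LQ'=zA-Q$ and $LY'=Q-Y$. These equations preserve $\mathcal K$. They are admissible, because the absolute curvature is at most
$$|Y''|=|zA-2Q+Y|/L^2\le4A/L^2=1/\rho.$$

**Authority.** Changing $z_i$ from $-1$ to $+1$ raises $Y(j\Delta)$ by
$$2A\int_{(j-i-1)/H}^{(j-i)/H}\theta e^{-\theta}\,d\theta .$$
For $H/2\le j-i<2H$, the range of integration lies in $[5/12,2]$, where $\theta e^{-\theta}\ge1/4$. So the system has authority $\delta=A/(2H)$.

**Hazards.** Discs behind the start can be ignored. For a disc centered at $(X_p,Y_p)$, let $t_p=\lfloor X_p/\Delta+1/2\rfloor$. Any $H$ consecutive times then carry at most $k$ discs. Also $t_p\ge H$, so the initial state is clear.

If a path in $\mathcal K$ meets the disc, the slope bound gives
$$|Y(t_p\Delta)-Y_p|\le r+\frac{2A}L\Big(r+\frac\Delta2\Big)\le\frac{3r}2+\frac AH<2r.$$
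Let $O_p$ be the set where the time is $t_p$ and $|Y-Y_p|\le2r$. An infinite run that misses every $O_p$ misses every disc. Let $c_p$ equal $1$ on $O_p$, fall linearly to $0$ at $|Y-Y_p|=3r$, and vanish at other times.

**The load.** With $\lambda=3r$, we get $b=1+12rH/A\le13rH/A$. The two conditions of Theorem 2 follow from $832k\ln(32k)\le A/r$ and $1248k\le A/r$, respectively. These hold under our hypotheses, since $\ln(32k)\le5\ln(2k)$. So the load is at most $1/8$, and Corollary 1 gives a safe filter. Every filtered run extends to an infinite one, so a vehicle that halts is also covered. Only discs less than $2L$ ahead affect the current or next scores.

**ReLU scores.** Let $j=t_p-t\in\{0,\dots,2H-1\}$ and $\theta=j/H$. By linearity,
$$\varphi_p(x,z)=w_j\,F_{j,z}\big(Y_p-e^{-\theta}(Y+\theta Q)\big),$$
where $F_{j,z}$ is an average of translates of the hazard profile by at most $A$. This univariate function is $(1/r)$-Lipschitz and vanishes outside $[-A-3r,A+3r]$.

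Replace it by its linear interpolant on a grid of mesh at most $r\eta/(4k)$. At most $2k$ discs contribute and $w_j\le2$, so $|\hat\Phi-\Phi|\le\eta$, as Corollary 1 requires. Each interpolant is a one-hidden-layer ReLU network with $O(kHA/r)=O((A/r)^3)$ neurons. ∎

## Appendix A. Discussion

**Question 1: Why do two sums succeed where two interval endpoints fail?** An intersection lets each obstacle choose a side and then pools the choices, which may conflict. SumShield pools first and chooses once. This is sound because every obstacle satisfies the linear identity (2) for the same driver.

**Question 2: What about richer dynamics?** Theorems 1–3 do not use the KBM. For a linear lateral model with tire slip or steering lag, Definition 3 is a lower bound on the impulse response of an admissible lane-keeping loop.

Part 1 of Theorem 1 also extends to adversarial disturbances. Redefine $Pg$ as the supremum, over the disturbance, of the average of $g$ over next modes. Define the load and scores by iterating this operator. It is sublinear, so (2) becomes an inequality and (3) holds for every disturbance. The filter then passes an input only if all its possible successors lie in $\mathcal C_h$.

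**Question 3: What are the limitations?** Theorem 3 is an existence result for stamped obstacles. Its weights depend on past inputs, we give no efficient way to compute them, and $H\ln m$ can be large under fine sampling. The constant in Theorem 4 is not optimized, so that theorem gives scaling laws rather than practical design values. Its ReLU scores are followed by discontinuous comparisons. We report no experiments.

## Appendix B. Proofs of the Lower Bounds

### A. Proof of Proposition 2

For large $n$, we can choose $\nu$ with
$$\frac{(1-1/n)^{n-1}}n<\nu\le\frac\varepsilon{n+1}.$$
Let $H=n+1$, and let the state be the string of past inputs. The input must be $0$ for $t<H$, and lies in $\{0,1\}$ afterward.

The driver plays $1$ independently with probability $q_t$. Here $q_t=0$ for $t<H$, and
$$q_t=\min\Big\{1,\ \nu\Big/\prod_{j=1}^{n-1}(1-q_{t-j})\Big\}$$
up to the first time $T$ with $q_T=1$. After $T$, it plays $0$. By induction, $q_t$ is nondecreasing up to $T$. If $T$ were infinite, the limit would satisfy $q(1-q)^{n-1}=\nu$. This is impossible, since the left side is at most $(1-1/n)^{n-1}/n$.

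For $H\le t\le T$, obstacle $t$ consists of the strings $(u_0,\dots,u_t)$ with $u_{t-n+1}=\dots=u_{t-1}=0$ and, if $t<T$, with $u_t=1$. Seen from $H$ or more steps earlier, none of these $n$ inputs has been drawn. So the obstacle is hit with probability at most $\nu$, and the load is at most $H\nu\le\varepsilon$.

The empty string is clear. Yet every run collides, either at its first $1$ or at obstacle $T$. ∎

### B. Proof of Proposition 3

Let $G=\mathbb F_2^d$. Each nonzero $i\in G$ partitions $G$ into pairs $\{o,o+i\}$. A *transversal* contains exactly one element of each pair.

Consider a $k$-tuple in $G$ with no two entries differing by $i$. A random transversal misses it with probability at least $2^{-k}$. There are at most $2^{kd}$ tuples, and $2^{kd}e^{-kd}<1$. Hence some list $\mathcal T_i$ of $2^kkd$ transversals contains, for each such tuple, one that misses it.

The system has a single input at time $0$. It chooses a nonzero $i$ at time $1$ and a transversal $T\in\mathcal T_i$ at time $2$. It occupies the state $x_3=T$, and then enters an absorbing state. Type $o\in G$ consists of the states $T$ that contain $o$. Thus $\ln m=O(k)$, and only stamp $3$ matters.

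A controller with preview $2$ sees those obstacles at time $1$. Since $2^d-1>\binom k2$, it can choose an $i$ that is not a difference of two of them. It then chooses a transversal that misses them all.

Now suppose a sum shield handles all courses of at most $2d+2$ obstacles. Write $W_0(i)$ and $W(i,o)$ for its weights at time $1$. On the course $\{(3,o),(3,o+i)\}$, it must forbid $i$, so
$$W_0(i)+W(i,o)+W(i,o+i)\ge1.$$
Hence at least half of all types are *heavy for $i$*, meaning that $W(i,o)\ge(1-W_0(i))/2$.

Draw two independent lists of $d+1$ uniformly random types. The probability that some list has no heavy type for some $i$ is at most $2(2^d-1)2^{-d-1}<1$. So some course of $2d+2$ obstacles contains two heavy entries for every $i$. It forbids every input at time $1$, a contradiction. ∎

### C. Proof of Theorem 4, Part 3

Consider a path of infinite length that starts in $\mathcal K$ and stays on the road. From a heading with $|\psi|\le\pi/2$, the next $\rho|\psi|$ of arc length moves it sideways by at least $\rho(1-\cos\psi)$. Hence $1-\cos\psi\le2A/\rho\le1/2$, and by continuity this holds at all times. The path is therefore a graph over an unbounded interval, with
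$$|Y'|\le2\sqrt{2(1-\cos\psi)}\le4\sqrt{A/\rho}=8A/L.$$

A row of $\lceil A/r\rceil$ discs covers a cross-section of the road, which proves the first claim.

For the second, let $D<Lr/(4A)$, so that $8AD/L<2r$. Space the abscissas by $D$. Let the ordinates rise from below $-A-r$ to above $A+r$, in steps smaller than $2r-8AD/L$. Then $Y(X_p)-Y_p$ passes from above $r$ to below $-r$ in steps smaller than $2r$. Some term lies in $[-r,r]$, which is a collision. ∎
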